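\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=2.6cm]{geometry}
\def\E{\mathbb E}\def\bP{\mathbb P}\def\R{\mathbb R}\def\bS{\mathbb S}
\def\cF{\mathcal F}\def\cU{\mathcal U}\def\cQ{\mathcal Q}\def\cJ{\mathcal J}
\def\Th{\Theta}\def\Si{\Sigma}\def\e{\varepsilon}\def\vs{\varsigma}
\def\lan{\langle}\def\ran{\rangle}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\begin{document}

\title{\bf Mean-Field Stochastic Linear-Quadratic Optimal Control Problems:
Initial Singularities and an Inverse Cubic Law}
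\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study homogeneous mean-field stochastic linear-quadratic problems with constant coefficients and one Brownian motion that are open-loop solvable but not closed-loop solvable. In all state and control dimensions, a nonempty open set of coefficients admits a horizon at which this happens. We prove that, outside a null set of coefficients, it always happens in the same way. The optimal feedback gain is singular only at the initial time, where it grows like $s^{-1/2}$. For initial states at time zero outside a hyperplane, the optimal state satisfies $\bP(|X(s)|>y)\sim c(s)y^{-3}$ with $c(s)>0$ at every positive time. The exponent $3$ depends on neither the coefficients nor the dimensions. The proof rests on a description of how bounded solutions of the indefinite stochastic Riccati equation cease to exist, valid for almost all weights.

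\medskip\noindent{\bf Keywords.}
mean-field linear-quadratic control, weak closed-loop strategy, indefinite Riccati equation, critical horizon, heavy tails.

\medskip\noindent{\bf AMS subject classifications.} 93E20, 49N10, 49N35, 60G70.

\section{Introduction}

Let $W$ be a one-dimensional standard Brownian motion on a complete probability space $(\Omega,\cF,\bP)$, with augmented natural filtration $\mathbb F=\{\cF_t\}$. Fix a horizon $T>0$. An {\it initial pair} $(t,\xi)$ consists of $t\in[0,T)$ and a square-integrable, $\cF_t$-measurable random vector $\xi$ in $\R^n$. The set $\cU[t,T]$ of {\it controls} consists of the progressively measurable $\R^m$-valued processes with $\E\int_t^T|u|^2ds<\infty$. We consider the state equation
\begin{equation}\label{state}
\left\{\begin{aligned}
dX&=\{AX+\bar A\E X+Bu+\bar B\E u\}ds+\{CX+\bar C\E X+Du+\bar D\E u\}dW,\\
X(t)&=\xi,
\end{aligned}\right.
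\end{equation}
and the cost functional
\begin{align*}
J(t,\xi;u)={}&\E\lan GX(T),X(T)\ran+\lan\bar G\E X(T),\E X(T)\ran
+\E\int_t^T\big[\lan QX,X\ran+2\lan SX,u\ran+\lan Ru,u\ran\big]ds\\
&+\int_t^T\big[\lan\bar Q\E X,\E X\ran+2\lan\bar S\E X,\E u\ran+\lan\bar R\E u,\E u\ran\big]ds.
\end{align*}
The sixteen matrices are constant. The weights $G,\bar G,Q,\bar Q,R,\bar R$ are symmetric and may be indefinite. We call these sixteen matrices the {\it data} and regard them as a point of a Euclidean space with Lebesgue measure. The horizon is not part of the data.

\medskip
{\bf Problem (MF-SLQ).} Given an initial pair $(t,\xi)$, minimize $J(t,\xi;u)$ over $u\in\cU[t,T]$.
\medskip

Indefinite stochastic linear-quadratic (LQ) problems go back to Chen, Li, and Zhou \cite{CLZ}, and mean-field LQ problems to Yong \cite{Y}. The existence of optimal controls (open-loop solvability) is weaker than the existence of an optimal feedback with square-integrable gains (closed-loop solvability); see Sun, Li, and Yong \cite{SLY}, and \cite{S,LSY} for the mean-field case. To treat the problems in between, Wang, Sun, and Yong \cite{WSY} introduced weak closed-loop strategies, whose gains may blow up. Sun and Wang \cite{SW} carried this notion over to Problem (MF-SLQ). More recently, Zhang, Yang, and Meng \cite{ZYM} represented the value of degenerate problems without mean-field terms by a Riccati equation with a compensating measure.

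One feature is particular to \cite{SW}. There the gains are only required to be locally square-integrable on the {\it open} interval, so a singularity at the initial time is allowed. The reason is technical: one gain is identified by testing with centered random initial states, and $\cF_0$ supports no nonzero ones. The gains computed in the examples of \cite{WSY,SW} blow up only at $T$. Time zero also plays a special role in the stabilizability criteria of Sun, Yuan, and Zuo \cite{SYZ}. The next example suggests that the initial singularity deserves a closer look.

\begin{example}\label{ex}
Let $n=m=1$, $T=1/2$, and
$$dX=\{u-\E u+\E X\}dW,\qquad
J(t,\xi;u)=\E|X(T)|^2+\int_t^T\big[|\E u|^2-2\,{\rm Cov}(X,u)\big]ds.$$
The Riccati equation for $X-\E X$ is $\dot P=1/P$, $P(1/2)=1$. Its solution $P(s)=\sqrt{2s}$ gives the feedback
$$u(s)=\frac{X(s)-\E X(s)}{\sqrt{2s}}.$$
The gain is smooth at $T$ but not square-integrable at $0$. We shall see that this feedback is optimal, and that the resulting state has infinite third moment whenever $X(0)\ne0$.
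\end{example}

This leads to two questions. {\it Among problems that need a weak closed-loop strategy, is a singularity at the initial time exceptional or typical? What does it do to the law of the optimal state?} Our main result answers both.

\begin{theorem}\label{main}
Let $n,m\ge1$. There is a null set of data outside which the following holds. Suppose that, for some $T>0$, Problem {\rm(MF-SLQ)} is open-loop solvable but not closed-loop solvable. Then there is only one such $T$, and there are a rank-one matrix $\Th_0$ and a vector $a\in\R^n\setminus\{0\}$ with these properties.
\begin{enumerate}[\rm(i)]
\item Every initial pair has a unique optimal control. It is the outcome of a weak closed-loop strategy $u=\Th(X-\E X)+\hat\Th\E X$, where $\hat\Th$ is continuous on $[0,T]$, $\Th$ is continuous on $(0,T]$, and $\Th(s)=s^{-1/2}\Th_0+O(1)$.
\item Let $(X,u)$ be optimal for $(0,x)$, where $\lan a,x\ran\ne0$. If $V$ is any of
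\begin{equation}\label{V}
|X(s)|\ \ (0<s\le T),\qquad \sup_{0\le s\le T}|X(s)|,\qquad \Big(\int_0^T|u|^2ds\Big)^{1/2},
\end{equation}
then $\lim_{y\to\infty}y^3\,\bP(V>y)$ exists and lies in $(0,\infty)$.
\end{enumerate}
Moreover, such a horizon $T$ exists for all data in a nonempty open set.
\end{theorem}

Thus the moments of the optimal state are finite exactly below order three. Under a linear feedback with square-integrable gains, all moments would be finite. Power tails produced by multiplicative noise are classical for stationary random recursions \cite{K,G} and have been studied for feedback systems \cite{SB,C}. In those works the tails develop over infinite time, and the exponent varies with the coefficients. Here they are present at every positive time, and optimality fixes the exponent. Indeed, the Riccati equation forces the closed-loop noise coefficient to behave like $\pm(2s)^{-1/2}$ times a projection.

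The main step concerns the Riccati equation without mean-field terms. Theorem \ref{fold} shows that, for almost all weights, a bounded solution can only cease to exist through a single eigenvalue of $R+D^\top PD$ vanishing like a square root. To our knowledge, this result is also new.

Section 2 fixes notation and states two conditions, (H1) and (H2), on the Riccati equations. Under these conditions, Section 3 constructs the optimal strategy and Section 4 proves the tail asymptotics. Section 5 shows that the conditions are open and almost always necessary. Section 6 solves Example \ref{ex} and completes the proof of Theorem \ref{main}.

\section{Preliminaries}

We write $\bS^n$ for the symmetric $n\times n$ matrices, $|\cdot|$ for the Frobenius norm, and $\|\cdot\|_q$ for the norm of $L^q(\Omega)$. The letters $c,K$ denote positive constants that may depend on the data and the initial state and may change from line to line. Put $\hat A=A+\bar A$, and define $\hat B,\hat C,\hat D,\hat G,\hat Q,\hat S,\hat R$ likewise. For a state process $X$, put $z=\E X$ and $Y=X-\E X$.

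\begin{definition}
Let $\Th,\bar\Th$ be deterministic functions and $v$ a progressively measurable process, all locally square-integrable on $(t,T)$. A {\it solution of the closed-loop system} is a process $X$ such that the {\it outcome} $u=\Th X+\bar\Th\E X+v$ belongs to $\cU[t,T]$ and $(X,u)$ satisfies \eqref{state}.
\begin{enumerate}[(i)]
\item The triple $(\Th,\bar\Th,v)$ is a {\it weak closed-loop strategy} if there is a unique solution for every $\xi$. It is a {\it closed-loop strategy} if its three entries are square-integrable on $[t,T]$. A strategy is {\it optimal} if its outcome minimizes $J(t,\xi;\cdot)$ for every $\xi$.
\item Problem (MF-SLQ) is {\it open-loop solvable} if every initial pair has an optimal control. It is {\it closed-loop solvable} if there is an optimal closed-loop strategy for every $t\in[0,T)$.
\end{enumerate}
\end{definition}

These are the notions of \cite{SW}, with uniqueness of the closed-loop solution made explicit. Set
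\begin{gather*}
\cQ(P)=PA+A^\top P+C^\top PC+Q,\qquad L=B^\top P+D^\top PC+S,\qquad \Si=R+D^\top PD,\\
\hat L=\hat B^\top\Pi+\hat D^\top P\hat C+\hat S,\qquad \hat\Si=\hat R+\hat D^\top P\hat D.
\end{gather*}
The Riccati equations are
\begin{align}
&\dot P+\cQ(P)-L^\top\Si^{-1}L=0, && P(T)=G,\label{RP}\\
&\dot\Pi+\Pi\hat A+\hat A^\top\Pi+\hat C^\top P\hat C+\hat Q-\hat L^\top\hat\Si^{-1}\hat L=0, && \Pi(T)=\hat G.\label{RPi}
\end{align}
A solution of \eqref{RP} on an interval is {\it nondegenerate} if $\Si>0$ at every point of it. For the pair $(P,\Pi)$ we also require $\hat\Si>0$. We write
$$\Th=-\Si^{-1}L,\qquad\hat\Th=-\hat\Si^{-1}\hat L,\qquad A_\Th=A+B\Th,\qquad C_\Th=C+D\Th.$$

If $(P,\Pi)$ is nondegenerate on $[t,T]$, It\^o's formula gives the usual completion of squares:
\begin{align}\label{squares}
J(t,\xi;u)={}&\E\lan P(t)Y(t),Y(t)\ran+\lan\Pi(t)z(t),z(t)\ran\nonumber\\
&+\int_t^T\Big[\E|\Si^{1/2}(u-\E u-\Th Y)|^2+|\hat\Si^{1/2}(\E u-\hat\Th z)|^2\Big]ds.
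\end{align}
Hence $u=\Th Y+\hat\Th z$ is the only optimal control for $(t,\xi)$.

The same computation identifies $\lan P(t)x,x\ran$ as the value of the LQ problem with the barred data removed. It identifies $\lan\Pi(t)x,x\ran$ as the value of a deterministic LQ problem whose cost increases with $P$ and $\hat R$. So if $G,R,\hat R$ are increased, then $P,\Pi,\Si,\hat\Si$ increase, while $P$ and $\Pi$ stay below the cost of the zero control. In particular, the intervals on which $P$ and $(P,\Pi)$ are nondegenerate cannot shrink. We refer to these facts as {\it comparison}.

The next result is due to Sun \cite{S}; see also \cite[Theorem 2.5]{SW}.

\begin{lemma}\label{pert}
If Problem {\rm(MF-SLQ)} is open-loop solvable, then for every $\e>0$ the system \eqref{RP}--\eqref{RPi}, with $(R,\hat R)$ replaced by $(R+\e I,\hat R+\e I)$, has a nondegenerate solution on $[0,T]$.
\end{lemma}

We shall work with the following conditions.

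\medskip\noindent{\bf(H1)}
Equation \eqref{RP} has a nondegenerate solution on $(0,T]$ that extends continuously to $0$. The kernel of $\Si(0)$ is spanned by a unit vector $e$, and, with $\ell=L(0)^\top e$, we have $\kappa:=\lan\ell,De\ran\ne0$.

\medskip\noindent{\bf(H2)}
We have $\hat\Si>0$ on $[0,T]$, equation \eqref{RPi} has a solution on $[0,T]$, and $a:=(\hat C+\hat D\hat\Th(0))^\top\ell\ne0$.

\begin{remark}
We do not use the equivalence of open-loop and weak closed-loop solvability stated in \cite[Theorem 4.7]{SW}. For time-varying coefficients it needs a qualification. The problem $dX=1_{[0,1/2]}u\,ds$, $J=\E|X(1)|^2$ is open-loop solvable, but gains that are locally square-integrable on $(0,1)$ cannot bring all initial states to zero at time $1/2$.
\end{remark}

\section{Weak Closed-Loop Strategies with an Initial Singularity}

We first determine how the gain blows up.

\begin{lemma}\label{gain}
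Let {\rm(H1)} hold, and let $\lambda(s)$ be the least eigenvalue of $\Si(s)$. As $s\downarrow0$,
$$\lambda(s)=|\kappa|\sqrt{2s}+O(s),\qquad P(s)=P(0)+O(\sqrt s),\qquad
\Th(s)=-\frac{e\ell^\top}{|\kappa|\sqrt{2s}}+O(1).$$
\end{lemma}

\begin{proof}
For small $s$ the eigenvalue $\lambda(s)$ is simple. It has a unit eigenvector $e(s)\to e$ that is a smooth function of $P(s)$, and $\Si^{-1}=\lambda^{-1}e(s)e(s)^\top+O(1)$. By \eqref{RP},
\begin{equation}\label{lam}
\dot\lambda=\lan\dot PDe(s),De(s)\ran=\frac{\kappa(s)^2}{\lambda}+O(1),\qquad \kappa(s)=e(s)^\top L(s)De(s).
\end{equation}
Thus $\frac d{ds}\lambda^2\to2\kappa^2$, and $\lambda\sim|\kappa|\sqrt{2s}$. It follows that $\dot P=O(s^{-1/2})$. So $P$, $L$, $e(s)$ and $\kappa(s)$ differ from their limits by $O(\sqrt s)$. Returning to \eqref{lam}, we get $\frac d{ds}\lambda^2=2\kappa^2+O(\sqrt s)$, and the assertions follow.
\end{proof}

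Put $p=De/\kappa$ and $\vs=-{\rm sgn}\,\kappa$. Then $\lan\ell,p\ran=1$, so $p\ell^\top$ is a projection, and
\begin{equation}\label{coef}
A_\Th=O(s^{-1/2}),\qquad C_\Th=\frac{\vs\,p\ell^\top}{\sqrt{2s}}+O(1).
\end{equation}
For $0<r\le s\le T$, let $\Phi(s,r)$ solve $d\Phi=A_\Th\Phi\,ds+C_\Th\Phi\,dW$ with $\Phi(r,r)=I$. This matrix is invertible and independent of $\cF_r$.

\begin{lemma}\label{flow}
Let {\rm(H1)} hold. For $q\ge2$ and $0<r\le s\le T$, we have $\E|\Phi(s,r)|^q\le K_q(s/r)^{q(q-1)/4}$.
\end{lemma}

\begin{proof}
Choose an inner product on $\R^n$ that makes $p\ell^\top$ an orthogonal projection, and let $\|\cdot\|$ denote the associated vector and operator norms. By It\^o's formula, $\E\|\Phi(s,r)x\|^q$ has logarithmic derivative at most
$$q\|A_\Th\|+\frac{q(q-1)}2\|C_\Th\|^2\le\frac{q(q-1)}{4s}+\frac{K_q}{\sqrt s}.$$
Integration from $r$ to $s$ gives the bound.
\end{proof}

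Under (H1)--(H2), the closed-loop system for $u=\Th Y+\hat\Th z$ and the initial pair $(0,x)$ splits into $\dot z=(\hat A+\hat B\hat\Th)z$, $z(0)=x$, and
\begin{equation}\label{Y}
dY=A_\Th Y\,ds+(C_\Th Y+h)\,dW,\qquad h=(\hat C+\hat D\hat\Th)z,
\end{equation}
with $Y(0)=0$ and $\E Y=0$. Since $\Pi$ and $z$ are Lipschitz, Lemma \ref{gain} gives $h(s)=h(0)+O(\sqrt s)$.

\begin{theorem}\label{solv}
Let {\rm(H1)--(H2)} hold. Then $(\Th,\hat\Th-\Th,0)$ is an optimal weak closed-loop strategy on $(t,T)$ for every $t\in[0,T)$, and its outcome is the only optimal control. For $t=0$, we have $\E|Y(s)|^2\le Ks$.
\end{theorem}

\begin{proof}
For $t>0$ this follows from \eqref{squares}. Let $t=0$.

{\it Existence.} For $r>0$, let $Y_r$ vanish on $[0,r]$ and solve \eqref{Y} on $[r,T]$. Then $\E Y_r=0$. The linear equation for the covariance of $Y_r$ and Lemma \ref{flow} give
$$\E|Y_r(s)|^2=\int_r^s\E|\Phi(s,v)h(v)|^2dv\le Ks.$$
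For $r'<r\le s$, we have $Y_{r'}(s)-Y_r(s)=\Phi(s,r)Y_{r'}(r)$. Therefore
$$\E\int_0^T\frac{|Y_{r'}-Y_r|^2}{s}\,ds\le K\int_0^T\frac{\min(s,\sqrt{rs})}{s}\,ds\le K\sqrt r.$$
By \eqref{coef} we may pass to the limit in the integral form of \eqref{Y}. The limit $Y$ is a centered solution with $Y(0)=0$ and $\E|Y(s)|^2\le Ks$. In particular, $\Th Y\in\cU[0,T]$.

{\it Uniqueness.} Two solutions have the same mean $z$. Their difference $Z$ is centered and satisfies $Z(s)=\Phi(s,r)Z(r)$ for $0<r\le s$. With $\mathcal G_r=\sigma(W(v)-W(r):v\ge r)$, we obtain
$$\E[Z(s)\mid\mathcal G_r]=\Phi(s,r)\E Z(r)=0.$$
As $r\downarrow0$, the $\sigma$-fields $\mathcal G_r$ increase to $\sigma(W)$. Martingale convergence yields $Z(s)=0$.

{\it Optimality.} For any control, apply \eqref{squares} at $(r,X(r))$ and let $r\downarrow0$. Since $P$ and $\Pi$ are continuous on $[0,T]$, monotone convergence gives \eqref{squares} for $t=0$. The integral term vanishes exactly when $X$ solves the closed-loop system.
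\end{proof}

\section{The Inverse Cubic Law}

In this section (H1)--(H2) hold, $(X,u)$ is the optimal pair for $(0,x)$, and $\alpha=\lan a,x\ran=\lan\ell,h(0)\ran$. Let $\gamma$ be a random variable with the gamma density $\frac12y^2\exp(-y)$ on $(0,\infty)$.

\begin{theorem}\label{cubic}
Let {\rm(H1)--(H2)} hold and let $\alpha\ne0$. For each $V$ in \eqref{V}, the limit $\lim_{y\to\infty}y^3\bP(V>y)$ exists and lies in $(0,\infty)$. Moreover, as $s\downarrow0$, the control $u(s)=\Th(s)Y(s)+\hat\Th(s)z(s)$ converges in law to
$$\hat\Th(0)x+\frac\alpha\kappa\Big(\frac2\gamma-1\Big)e.$$
\end{theorem}

The proof compares $Y$ with an explicit process. Define
$$\eta(s)=\int_0^s\exp\Big\{\vs\int_r^s\frac{dW(v)}{\sqrt{2v}}-\frac14\ln\frac sr\Big\}\frac{dr}{\sqrt{2r}},$$
so that $d\eta=(ds+\vs\eta\,dW)/\sqrt{2s}$ for $s>0$. For fixed $s$, the substitution $r=s\exp(-8v)$ turns $\eta(s)$ into $4\sqrt{2s}\int_0^\infty\exp\{2(\widetilde W(v)-3v)\}dv$, where $\widetilde W$ is a Brownian motion. By Dufresne's identity \cite{D}, the last integral has the law of $1/(2\gamma)$. Hence
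\begin{equation}\label{eta}
\eta(s)\overset{\rm law}=\frac{\sqrt{8s}}\gamma,\qquad
y^3\bP(\eta(s)>y)\uparrow\frac{(8s)^{3/2}}6\quad\text{as }y\uparrow\infty.
\end{equation}
The process
$$Y^0(s)=\vs\alpha\big(\eta(s)-\sqrt{2s}\big)p+\big(h(0)-\alpha p\big)W(s)$$
solves the principal part of \eqref{Y}, namely
\begin{equation}\label{Y0}
dY^0=\Big(\frac{\vs\,p\ell^\top}{\sqrt{2s}}Y^0+h(0)\Big)dW.
\end{equation}

Third moments are infinite, so we measure errors by $[Z]=\sup_{y>0}y\,\bP(|Z|>y)^{1/3}$. This quantity is at most $\|Z\|_3$ and is equivalent to the norm $\sup_{\bP(F)>0}\bP(F)^{-2/3}\E[|Z|1_F]$. Therefore $[\sum_i|Z_i|]\le K\sum_i[Z_i]$ for countable sums. Conditioning on $U$ shows that
\begin{equation}\label{prod}
[UZ]\le\|U\|_3[Z]\quad\text{if $U$ and $Z$ are independent}.
\end{equation}

\begin{lemma}\label{err}
For $0<s\le T$, we have $[Y(s)-Y^0(s)]\le Ks$ and $[Y(s)]\le K\sqrt s$.
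\end{lemma}

\begin{proof}
By \eqref{eta}, $[Y^0(s)]\le K\sqrt s$, so it is enough to prove the first bound. Let $Y^{(r)}$ solve \eqref{Y} on $[r,T]$ with initial value $Y^0(r)$. The difference $\Delta=Y^{(r)}-Y^0$ satisfies $\Delta(r)=0$ and
$$d\Delta=\big(A_\Th\Delta+A_\Th Y^0\big)ds+\big(C_\Th\Delta+O(1)Y^0+O(\sqrt s)\big)dW,$$
where the $O$-terms are deterministic. We have $\int_r^{2r}|A_\Th|ds\le K\sqrt r$ and $\int_r^{2r}|C_\Th|^2ds\le K$. So the standard moment estimates for linear equations hold on $[r,2r]$ with constants independent of $r$.

On this interval, \eqref{Y0} gives $Y^0=U_0Y^0(r)+V_0$, where the processes $U_0,V_0$ are independent of $\cF_r$, $\|\sup|U_0|\|_3\le K$ and $\|\sup|V_0|\|_3\le K\sqrt r$. Inserting this into the equation for $\Delta$, we find
$$\Delta(2r)=U_1Y^0(r)+V_1,\qquad\|U_1\|_3\le K\sqrt r,\qquad\|V_1\|_3\le Kr,$$
with $U_1$ independent of $\cF_r$. Thus $[\Delta(2r)]\le Kr$. For $2r\le s$, Lemma \ref{flow} and \eqref{prod} now give
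$$[Y^{(r)}(s)-Y^{(2r)}(s)]=[\Phi(s,2r)\Delta(2r)]\le K\sqrt{rs}.$$
Also $Y^{(s)}(s)=Y^0(s)$, and $\E|Y^{(r)}(s)-Y(s)|^2\le K(s/r)^{1/2}r\to0$ as $r\downarrow0$. Summation over $r=2^{-i}s$, $i\ge1$, proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cubic}]
By Lemmas \ref{gain} and \ref{err}, $\Th(s)Y(s)-\frac\alpha\kappa\big(\eta(s)/\sqrt{2s}-1\big)e\to0$ in probability. With \eqref{eta}, this gives the limit law.

We turn to the tails. Since $z$ and $\hat\Th z$ are bounded and deterministic, it suffices to treat $\nu(Y)$, where $\nu(f)$ is one of the seminorms $|f(s)|$, $\sup|f|$ and $(\int_0^T|\Th f|^2ds)^{1/2}$.

\smallskip{\it Step 1: The limit exists and is finite.}
Let $r_i=2^{-i}T$. Each of the three seminorms is at most a constant times
$$|f|_*=\sum_{i\ge0}\ \sup_{r_{i+1}<s\le r_i}|f(s)|.$$
Fix $r\in\{r_1,r_2,\dots\}$ and put $\Phi_r=1_{(r,T]}\Phi(\cdot,r)$. Apply the moment estimates on each interval $[r_{i+1},r_i]$, together with \eqref{prod} and Lemmas \ref{flow} and \ref{err}. This gives
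$$\big\|\,|\Phi_r|_*\big\|_3\le K\sum_{r_i>r}\sqrt{r_i/r}\le\frac K{\sqrt r},\qquad
\big[\,|1_{(0,r]}Y|_*\big]\le K\sum_{r_i\le r}\sqrt{r_i}\le K\sqrt r.$$
For $s>r$, we have $Y(s)=\Phi(s,r)Y(r)+Y_r(s)$, with $Y_r$ as in the proof of Theorem \ref{solv}. Hence $Y=\vs\alpha\,\eta(r)\Phi_rp+E_1+E_2$, where
$$E_1=1_{(0,r]}Y+\Phi_r\big(Y(r)-Y^0(r)\big),\qquad
E_2=Y_r+\Phi_r\big(Y^0(r)-\vs\alpha\,\eta(r)p\big).$$
Here $[\,|E_1|_*]\le K\sqrt r$. Also $|E_2|_*\in L^4(\Omega)$, because $Y^0(r)-\vs\alpha\eta(r)p$ is Gaussian.

The variables $\eta(r)$ and $\nu(\Phi_rp)$ are independent. As in Breiman's lemma \cite{B}, conditioning on the latter and using \eqref{eta} gives
$$\lim_{y\to\infty}y^3\bP\big(|\alpha|\eta(r)\nu(\Phi_rp)>y\big)
=c_r:=\frac{|\alpha|^3(8r)^{3/2}}6\,\E\,\nu(\Phi_rp)^3\le K.$$
So, for $0<\delta<1$, the upper and lower limits of $y^3\bP(\nu(Y)>y)$ both lie between
$$(1+\delta)^{-3}c_r-K\delta^{-3}r^{3/2}\qquad\text{and}\qquad(1-\delta)^{-3}c_r+K\delta^{-3}r^{3/2}.$$
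Let $r\downarrow0$ along a sequence on which $c_r$ converges, and then let $\delta\downarrow0$. The upper and lower limits are equal and finite.

\smallskip{\it Step 2: The limit is positive.}
By \eqref{eta} and Lemma \ref{err}, the limit for $|Y(r)|$ is at least $cr^{3/2}-Kr^3$, which is positive for small $r$. Given $s>0$, take such an $r<s$. For large $K$, the event $\{|\Phi(s,r)^{-1}|+|Y_r(s)|\le K\}$ has positive probability and is independent of $Y(r)$. On it, $|Y(s)|\ge|Y(r)|/K-K$. So the limit is positive for $|Y(s)|$, and hence for $\sup|Y|$.

Finally, let $U=(\int_0^T|\Th Y|^2ds)^{1/2}$ and suppose that $\bP(U>y)=o(y^{-3})$. Then $\E\min(U,y)^4=o(y)$. Let $\tilde u$ equal $\Th Y$ until $\int_0^\cdot|\Th Y|^2ds$ exceeds $y^2$, and let it vanish afterwards. The solution of
$$d\tilde Y=(A\tilde Y+B\tilde u)ds+(C\tilde Y+D\tilde u+h)dW,\qquad\tilde Y(0)=0,$$
equals $Y$ on $\{U\le y\}$ and satisfies $\E|\tilde Y(T)|^4\le K(1+\E\min(U,y)^4)=o(y)$. Markov's inequality then gives $\bP(|Y(T)|>y)=o(y^{-3})$, a contradiction.
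\end{proof}

\begin{corollary}\label{notcl}
Under {\rm(H1)--(H2)}, Problem {\rm(MF-SLQ)} is open-loop solvable but not closed-loop solvable.
\end{corollary}

\begin{proof}
Open-loop solvability is contained in Theorem \ref{solv}. Suppose that there is an optimal closed-loop strategy on $[0,T]$. For $x=0$ the only optimal pair is zero, so the affine term $v$ of this strategy vanishes. Then, for every $x$, the optimal state solves a linear equation with deterministic square-integrable coefficients and has moments of all orders. Since $a\ne0$, this contradicts Theorem \ref{cubic}.
\end{proof}

\begin{remark}
By continuous dependence, the gains of the perturbed problems in Lemma \ref{pert} converge to $\Th$ and $\hat\Th$ locally uniformly on $(0,T]$. So our strategy is the one produced by the procedure of \cite{SW}. The perturbed optimal states $X_\e(s)$ have all moments and converge to $X(s)$ in $L^2$ by \cite[Theorem 3.1]{SW}. When $\alpha\ne0$, Fatou's lemma shows that $\E|X_\e(s)|^3\to\infty$ for every $s>0$.
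\end{remark}

\section{Genericity of the Initial Singularity}

We begin with equation \eqref{RP} alone. Fix $A,B,C,D$. Let $\tau=\tau(G,Q,S,R)$ be the supremum of the horizons $T$ for which \eqref{RP} has a nondegenerate solution on $[0,T]$, with $\tau=0$ if there is none. The equation is autonomous, so $\tau$ is the lifetime of its backward solution. We call the weights $(G,Q,S,R)$ {\it critical} if $0<\tau<\infty$ and the solution for $T=\tau$ is bounded on $(0,T]$.

\begin{theorem}\label{fold}
For every $A,B,C,D$, the set of critical weights for which {\rm(H1)} fails at $T=\tau$ is a null set.
\end{theorem}

If $D=0$ there are no critical weights, so assume $D\ne0$. For critical weights we take $T=\tau$. By \eqref{RP}, the matrix $M(s)=\int_0^sL^\top\Si^{-1}L\,dr\ge0$ is finite, $P$ extends continuously to $0$, and
\begin{equation}\label{M}
P(s)=P(0)+M(s)+O(s).
\end{equation}
The matrix $\Si(0)$ is singular, since otherwise the solution would continue past $0$. We prepare the proof with two lemmas.

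\begin{lemma}\label{apriori}
For almost all critical weights, $\Si(s)\ge csI$ on $(0,T]$, and
$$-o(1)\Si(s)\le s\dot\Si(s)\le(1+o(1))\Si(s)\qquad\text{as }s\downarrow0.$$
\end{lemma}

\begin{proof}
A real function on a Euclidean space that is nondecreasing in each coordinate is differentiable almost everywhere \cite{CC}. By comparison, this applies to $(G,R)\mapsto\arctan\tau$, in a basis of positive semidefinite pairs. So we may assume that $\tau$ is differentiable in $(G,R)$ at the given weights.

Replacing $R$ by $R-\e I$ shortens the lifetime by at most $K\e$ for small $\e$. The new solution is therefore nondegenerate at $s=2K\e$, and comparison gives $\Si(2K\e)>\e I$. This proves the first bound.

The terminal value $P(T-\delta)$ has lifetime $T-\delta$ for small $\delta\ge0$. By differentiability, the terminal value $G+\delta\dot P(T)$ has lifetime $T+\delta+o(\delta)$ for $\delta$ of either sign. Let $P^\delta$ be the solution taking this value at $T$. Differentiating \eqref{RP} gives
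$$\ddot P+\dot PA_\Th+A_\Th^\top\dot P+C_\Th^\top\dot PC_\Th=0.$$
Thus $P+\delta\dot P$ is the cost matrix of the feedback $\Th$ for the terminal weight $G+\delta\dot P(T)$, and so $P^\delta\le P+\delta\dot P$. It follows that
$$\Si(s)+\delta\dot\Si(s)>0\qquad\text{whenever }s>0\text{ and }s>-\delta+o(\delta).$$
A fixed small $\delta>0$ gives the lower bound for $\dot\Si$. The choice $\delta=-\beta s$, with any fixed $\beta\in(0,1)$, gives the upper bound.
\end{proof}

Let $\cJ(s)$ be the Jacobian determinant of $G\mapsto P(s)$, with the terminal time held fixed. By Liouville's formula on $\bS^n$,
\begin{equation}\label{liou}
\ln\cJ(s)=\int_s^T\Big[(n+1)\tr A_\Th+\tfrac12(\tr C_\Th)^2+\tfrac12\tr(C_\Th^2)\Big]dr.
\end{equation}

\begin{lemma}\label{vol}
Let $f:\bS^m\times\R^{m\times n}\to[0,\infty]$ be a locally integrable Borel function. For almost all critical weights,
$$\int_0^Tf(\Si(s),L(s))\,\cJ(s)\,ds<\infty.$$
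\end{lemma}

\begin{proof}
Fix $t\ge0$, and map $(G,Q,S,R)$ to $(P,Q,L,\Si)$, evaluated $t$ units before the terminal time. This map is smooth and injective on the open set $\{\tau>t\}$, and its Jacobian determinant is the corresponding value of $\cJ$. Let $f_i$ be $f$ times the indicator of the ball of radius $i$ in the variables $(P,Q,L,\Si)$. A change of variables gives
$$\int_0^i\int_{\{\tau>t\}}f_i\,\cJ\ d(G,Q,S,R)\,dt\le i\int f_i<\infty.$$
Apply Fubini's theorem for each $i\in\mathbb N$. A critical trajectory has finite lifetime and stays in one of these balls.
\end{proof}

We use Lemma \ref{vol} for countably many functions. The first family is
$$f_\beta(\Si,L)=1_{\{\Si>0\}}\big((\det\Si)^2\,|\Si^{-1/2}LD\Si^{-1/2}|\big)^{-\beta},\qquad\beta\in(0,1)\cap\mathbb Q.$$
To check local integrability, let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of $\Si>0$, and let $e_1$ be a unit eigenvector for $\lambda_1$. Then
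$$f_\beta\le|e_1^\top LDe_1|^{-\beta}\lambda_1^{-\beta}(\lambda_2\cdots\lambda_m)^{-2\beta}.$$
The integral of the first factor over a bounded set of $L$ is at most $K|De_1|^{-\beta}$, which is integrable over the unit sphere. In spectral coordinates, Lebesgue measure has density $c\prod_{i<l}(\lambda_l-\lambda_i)$, which is at most $K\lambda_2\cdots\lambda_m$ on bounded sets of positive matrices. So the remaining factors are integrable too.

The last function is $f_*={\rm dist}(\cdot,\mathcal Z)^{-7/2}$, where
$$\mathcal Z=\{(\Si,L):\ \dim\ker\Si=2\text{ and the quadratic form }v\mapsto v^\top LDv\text{ is degenerate on }\ker\Si\}.$$
(For $m=1$, put $f_*=0$.) Corank two has codimension three in $\bS^m$. The condition $\ker\Si\subset\ker D$ lowers the dimension further. When it fails, degeneracy of the form is a nontrivial polynomial condition on $L$. Thus the semialgebraic set $\mathcal Z$ lies in an algebraic set of codimension at least four. By \cite{W}, the $\rho$-neighborhood of such a set has volume $O(\rho^4)$ in each ball. Hence $f_*$ is locally integrable.

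\begin{proof}[Proof of Theorem \ref{fold}]
Take critical weights that satisfy Lemma \ref{apriori}, and Lemma \ref{vol} for $f_*$ and all $f_\beta$. We show that (H1) holds.

\smallskip{\it Step 1: Rescaling.}
Let $\theta=\ln(s/T)$, and let a prime denote $d/d\theta$. Define $g$ by $\dot g=-\frac12\Si^{-1}\dot\Si g$, $g(T)=\Si(T)^{-1/2}$. Then $g^\top\Si g=I$ and $gg^\top=\Si^{-1}$. With $N=L(0)D$, put
$$H=sg^\top\dot\Si g,\qquad k=\sqrt s\,g^\top Ng,\qquad j=sg^\top g,\qquad w=sg^\top D^\top\cQ(P(0))Dg.$$
Since $g'=-\frac12gH$,
\begin{equation}\label{sys}
k'=\tfrac12(k-Hk-kH),\qquad j'=j-\tfrac12(Hj+jH),\qquad w'=w-\tfrac12(Hw+wH).
\end{equation}
Clearly $-Kj\le w\le Kj$. By Lemma \ref{apriori}, $j$ is bounded and $-o(1)I\le H\le(1+o(1))I$.

By \eqref{M}, $D^\top MD\le\Si+KsI\le K\Si$, so $M^{1/2}Dg$ is bounded. Also $\sqrt s\,g$ is bounded, $M(s)\to0$, and
$$L(s)D-N=B^\top MD+D^\top MCD+O(s).$$
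Therefore $\sqrt s\,g^\top L(s)Dg=k+o(1)$. Since $\dot\Si=(LD)^\top\Si^{-1}LD-D^\top\cQ(P)D$, it follows that $k$ is bounded and
\begin{equation}\label{H}
H=k^\top k-w+o(1).
\end{equation}
Next, $|\Th|^2\le Ks^{-1}\tr\dot M$, so $\int_s^T|\Th|dr=O(|\theta|^{1/2})$. Only the terms quadratic in $\Th$ matter in \eqref{liou}, and we obtain
\begin{equation}\label{logs}
\ln\det\Si=-\int_\theta^0\tr H+O(1),\qquad
\ln\cJ=\frac12\int_\theta^0\big[(\tr k)^2+\tr(k^2)\big]+o(|\theta|).
\end{equation}

Let $\Lambda$ be the set of limit points of $(k,j,w)$ as $\theta\to-\infty$. By \eqref{H}, it is compact and invariant in both time directions for the {\it limit system}, which is \eqref{sys} with $H=k^\top k-w$. On $\Lambda$ we have $0\le H\le I$, $j\ge0$, and $-Kj\le w\le Kj$.

Write $k_\pm=\frac12(k\pm k^\top)$, let $\wedge^2k$ be the matrix of $2\times2$ minors of $k$, and put
$$\phi=\tr j+|k_-|^2+|{\wedge^2k}|.$$
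Let $|H|_1$ be the sum of the absolute values of the eigenvalues of $H$. Along \eqref{sys},
\begin{equation}\label{phi}
\phi'\ge(1-|H|_1)\phi.
\end{equation}
Indeed, each of the three terms satisfies this inequality. First, $(\tr j)'=\tr j-\tr(Hj)$. Second, $(|k_-|^2)'=|k_-|^2-2\tr(Hk_-^\top k_-)$, and $k_-^\top k_-\le\frac12|k_-|^2I$ because $k_-$ is skew. Third, $(\wedge^2k)'=\wedge^2k-\frac12(H_2\,{\wedge^2k}+{\wedge^2k}\,H_2)$, where $H_2$ is symmetric and its eigenvalues are the sums of two eigenvalues of $H$.

\smallskip{\it Step 2: If $\phi$ vanishes somewhere on $\Lambda$, then {\rm(H1)} holds.}
At any such point, $j=w=0$ and $k$ is symmetric of rank at most one. These properties persist along its orbit, on which $b=\tr H$ solves $b'=b(1-2b)$. The orbit is bounded for all negative times, so $b\le\frac12$.

By compactness there are $\delta>0$ and $\theta_0$ such that, on the original trajectory, $|H|_1\le\frac34$ whenever $\theta\le\theta_0$ and $\phi\le\delta$. The trajectory enters this region. By \eqref{phi}, it then stays there as $\theta$ decreases, and $\phi\to0$. Hence $\limsup_{\theta\to-\infty}\tr H\le\frac12$, and \eqref{logs} gives $\det\Si\ge s^{1/2+o(1)}$. Since $\Si$ is bounded, the first of the following bounds holds, and \eqref{RP} then gives the second:
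\begin{equation}\label{half}
|\Si(s)^{-1}|\le s^{-1/2+o(1)},\qquad|P(s)-P(0)|\le s^{1/2+o(1)}.
\end{equation}
By \eqref{half}, every eigenvalue of $\Si$ that tends to zero is $s^{1/2+o(1)}$. The bound on $\det\Si$ allows only one such eigenvalue $\lambda$, so \eqref{lam} applies. If $\kappa=0$, then $|\kappa(s)|\le s^{1/2+o(1)}$, and \eqref{lam} gives $\lambda=O(s)$, a contradiction. So (H1) holds.

\smallskip
It remains to rule out the case in which $\phi>0$ on $\Lambda$. We assume this from now on. Let $\mu$ be any weak limit, as $\theta\to-\infty$, of the normalized occupation measures of $(k,j,w)$ on $[\theta,0]$. It is a probability measure on $\Lambda$. It is invariant for the limit system, because the derivative of any smooth function along the trajectory has average tending to zero. Put
$$\Xi=2\tr H+\tfrac12(\tr k)^2+\tfrac12\tr(k^2).$$

{\it Step 3: An upper bound for $\int\Xi\,d\mu$.}
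Since $\sqrt s\,g^\top LDg$ is bounded, $f_\beta\ge cs^{\beta/2}(\det\Si)^{-2\beta}$ along the trajectory. Lemma \ref{vol} and \eqref{logs} give $\int_{-\infty}^0\exp\{F(\theta)+o(|\theta|)\}d\theta<\infty$, where
$$F(\theta)=\Big(1+\frac\beta2\Big)\theta+\int_\theta^0\Big[2\beta\tr H+\tfrac12(\tr k)^2+\tfrac12\tr(k^2)\Big].$$
As $F$ is Lipschitz, $\limsup_{\theta\to-\infty}F(\theta)/|\theta|\le0$. Letting $\beta\uparrow1$, we get
\begin{equation}\label{upper}
\int\Xi\,d\mu\le\frac32.
\end{equation}

{\it Step 4: A lower bound for $\int\Xi\,d\mu$.}
By Poincar\'e's theorem, $\mu$-almost every orbit is recurrent. A continuous function that is monotone along such an orbit is constant on it.

Consider a recurrent orbit with $j\ne0$. Since $(\tr j)'=\tr(j(I-H))\ge0$, we get $jH=Hj=j$, and so $j'=0$. Then $(jk)'=-\frac12jkH$ and $(|jk|^2)'=-|jkH^{1/2}|^2$. Hence the matrix $Z=k^\top j$ satisfies $HZ=0$. It follows in turn that
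$$jZ=jHZ=0,\qquad wZ=0,\qquad k^\top kZ=(H+w)Z=0,\qquad Z^\top Z=jkZ=0.$$
Thus $jk=0$. If $\pi$ is the orthogonal projection onto $\ker j$, then $k=\pi k$ and $w\pi=0$. Consequently
$$\tr H={\rm rank}\,j+|k\pi|^2,\qquad\tr(k^2)=\tr\big((k\pi)^2\big)\ge-|k\pi|^2.$$
So $\Xi\ge2$ holds $\mu$-almost everywhere on $\{j\ne0\}$.

On the invariant set $\Lambda_0=\Lambda\cap\{j=0\}$, we have $H=k^\top k$ and
$$\Xi=\tfrac32\tr H+|k_+|^2+\tfrac12(\tr k)^2.$$
The function $\ln\phi$ is bounded on $\Lambda$. By \eqref{phi} and invariance, $\int_{\Lambda_0}\tr H\,d\mu\ge\mu(\Lambda_0)$. Therefore
$$\int\Xi\,d\mu\ge\frac32+\frac12\mu(\Lambda\setminus\Lambda_0)+\int_{\Lambda_0}|k_+|^2d\mu.$$

{\it Step 5: The case of equality is impossible.}
By \eqref{upper}, we must have $j=w=k_+=0$ almost everywhere for $\mu$, and $\int\tr H\,d\mu=1$. On these orbits $H=-k^2$ and $H'=H(I-2H)$, so boundedness forces $H\le\frac12I$. This is true for every limit measure $\mu$. From \eqref{logs} and $g'=-\frac12gH$, we deduce
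$$\det\Si=s^{1+o(1)},\qquad\cJ=s^{1/2+o(1)},\qquad|\Si^{-1}|\le|g|^2\le s^{-1/2+o(1)}.$$
So \eqref{half} holds again, and now $E=\ker\Si(0)$ has dimension two.

Let $\sigma_2$ denote the sum of the principal $2\times2$ minors, and put $N_\pm=\frac12(N\pm N^\top)$. The matrix $k_\pm$ is similar to $\sqrt s\,\Si^{-1}N_\pm$. Computing in an orthonormal eigenbasis of $\Si(s)$ gives
$$\sigma_2(k_\pm)=\frac s{\lambda_1\lambda_2}\big[\det(N_\pm|_E)+o(1)\big],$$
where $N_\pm|_E$ is the restriction of the bilinear form to $E$. Choose a sequence $s\downarrow0$ along which $k$ tends to a nonzero skew matrix. Along it, $\sigma_2(k_-)=\frac12|k_-|^2$ has a positive limit, so $s/(\lambda_1\lambda_2)$ stays away from zero. Since $\sigma_2(k_+)\to0$, we conclude that $\det(N_+|_E)=0$.

This means that $(\Si(0),L(0))\in\mathcal Z$. By \eqref{half},
$$f_*(\Si(s),L(s))\,\cJ(s)\ge s^{-7/4+1/2+o(1)}=s^{-5/4+o(1)}.$$
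This contradicts Lemma \ref{vol} and completes the proof.
\end{proof}

We now return to the mean-field problem. We use the unbarred matrices and the hatted matrices as coordinates for the data.

\begin{theorem}\label{generic}
For almost all data and every $T>0$, Problem {\rm(MF-SLQ)} is open-loop solvable but not closed-loop solvable if and only if {\rm(H1)--(H2)} hold. In that case $T=\tau$.
\end{theorem}

\begin{proof}
Sufficiency is Corollary \ref{notcl}. We prove necessity, discarding null sets that do not depend on $T$.

\smallskip{\it Step 1: $T=\tau$ and $\hat\Th\in L^2(0,T)$.}
Let $\hat\tau(\e)$ be the lifetime of the nondegenerate solution $(P,\Pi)$ when $(R,\hat R)$ is replaced by $(R+\e I,\hat R+\e I)$. By comparison it is nondecreasing in $\e\in\R$, so it has at most countably many jumps. By Fubini's theorem, it is continuous at $\e=0$ for almost all data. Lemma \ref{pert} then gives $\hat\tau(0)\ge T$. Thus $(P,\Pi)$ is nondegenerate on $(0,T]$.

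Let $(X,u)$ be optimal for $(0,x)$. For $t>0$, its restriction to $[t,T]$ is optimal for $(t,X(t))$, since otherwise changing $u$ on $[t,T]$ would lower the cost. By \eqref{squares}, $u=\Th Y+\hat\Th z$ almost everywhere on $(0,T)$. In particular, $\hat\Th z=\E u\in L^2(0,T)$. As $x$ runs through a basis, the means $z$ form a continuous matrix that is invertible near $0$. Hence $\hat\Th\in L^2(0,T)$.

If $T<\tau$, then $\Th$ is bounded, and $(\Th,\hat\Th-\Th,0)$ is an optimal closed-loop strategy on every $[t,T]$. This is excluded, so $T=\tau$. In particular, $T$ and $P$ depend only on the unbarred data.

\smallskip{\it Step 2: {\rm(H1)} holds.}
The solution $P$ is bounded above. If it is unbounded, then $P(s)/|P(s)|\to-\Gamma$ along a sequence on which $|P(s)|\to\infty$, where $\Gamma\ge0$ and $\Gamma\ne0$. The inequality $\hat R+\hat D^\top P\hat D>0$ forces $\Gamma\hat D=0$. For fixed unbarred data, this confines $\hat D$ to a proper subspace. After discarding this null set, the weights are critical, and Theorem \ref{fold} gives (H1) for almost all data.

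\smallskip{\it Step 3: {\rm(H2)} holds.}
Discard the null set on which $\hat R+\hat D^\top P(0)\hat D$ or $\hat C$ is singular. Then $\hat\Si>0$ on $[0,T]$. Since $\hat L^\top\hat\Si^{-1}\hat L=\hat\Th^\top\hat\Si\hat\Th$ is integrable, $\Pi$ extends to a solution on $[0,T]$.

Finally, replace only $\hat R$ by $\hat R+\rho I$. By comparison, the set of $\rho$ for which $\hat\Si>0$ and $\Pi$ exists on $[0,T]$ is an open half-line. The vector $a$ is analytic in $\rho$ there. As $\rho\to\infty$, $\Pi$ stays bounded, so $\hat\Th(0)\to0$ and $a\to\hat C^\top\ell\ne0$. Thus $a$ vanishes for at most countably many $\rho$ on each such line. Fubini's theorem finishes the proof.
\end{proof}

\begin{remark}
Step 1 also applies within the subspace of data whose barred matrices vanish, where $\hat\Th=\Th$. So, for almost all homogeneous constant-coefficient problems without mean-field terms, open-loop solvability implies closed-loop solvability at every horizon. The next proposition and Section 6 show that mean-field terms destroy this implication on an open set of data.
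\end{remark}

\begin{proposition}\label{open}
The set of data for which {\rm(H1)--(H2)} hold for some $T>0$ is open.
\end{proposition}

\begin{proof}
In the time variable $\sigma=\int_s^T(\det\Si)^{-1}dr$, equation \eqref{RP} becomes the polynomial equation
$$\frac{dP}{d\sigma}=(\det\Si)\,\cQ(P)-L^\top{\rm adj}(\Si)L,\qquad P|_{\sigma=0}=G.$$
By Lemma \ref{gain}, $s=0$ corresponds to a finite value $\sigma_*$. At $\sigma_*$ the least eigenvalue of $\Si$ is simple and vanishes for the first time, with derivative $-\kappa^2\lambda_2\cdots\lambda_m<0$. By the implicit function theorem, the same is true for nearby data, at a nearby $\sigma_*$. So (H1) holds for these data with $T=\int_0^{\sigma_*}\det\Si\,d\sigma$.

The strictly monotone time changes and their inverses depend continuously on the data in the uniform norm. Hence so does the function $r\mapsto P(rT)$ on $[0,1]$. Condition (H2) now persists by continuous dependence for \eqref{RPi}.
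\end{proof}

\section{An Example}

We finish by solving Example \ref{ex}. Its nonzero data are
$$D=\bar C=G=\bar S=\bar R=1,\qquad\bar D=S=-1.$$
Thus $\Si=P$, $L=-1$, $\hat\Si=1$ and $\hat L=0$. For $T=1/2$,
$$P(s)=\sqrt{2s},\qquad\Pi(s)=\frac43-\frac{(2s)^{3/2}}3,\qquad\Th(s)=\frac1{\sqrt{2s}},\qquad\hat\Th=0.$$
Conditions (H1)--(H2) hold with $e=\vs=1$ and $\ell=\kappa=p=a=-1$. For the initial pair $(0,x)$ we have $h\equiv x$, and equations \eqref{Y} and \eqref{Y0} coincide. By Theorem \ref{solv}, the optimal pair is
$$X(s)=x\big(1-\sqrt{2s}+\eta(s)\big),\qquad u(s)=x\Big(\frac{\eta(s)}{\sqrt{2s}}-1\Big),$$
and the optimal cost is $\frac43x^2$. By \eqref{eta}, $u(s)$ has the law of $x(2/\gamma-1)$ for every $s>0$, and, for $x\ne0$,
$$X(T)\overset{\rm law}=\frac{2x}\gamma,\qquad\E|X(T)|^2=2x^2,\qquad\bP(|X(T)|>y)\sim\frac{4|x|^3}{3y^3}.$$

For general $n$ and $m$, add $n-1$ state components with zero dynamics and zero cost. Add also $m-1$ control components that do not enter the state equation and that each cost $\E\int_t^T|u_i|^2ds$. Conditions (H1)--(H2) still hold, so the open set in Proposition \ref{open} is nonempty.

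\begin{proof}[Proof of Theorem \ref{main}]
Outside the null set of Theorem \ref{generic}, the hypothesis gives $T=\tau$ and (H1)--(H2). Assertion (i) then follows from Lemma \ref{gain} and Theorem \ref{solv}, with $\Th_0=-e\ell^\top/(\sqrt2|\kappa|)$. Assertion (ii) is contained in Theorem \ref{cubic}. The final assertion follows from Corollary \ref{notcl}, Proposition \ref{open}, and the example above.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{B} L.~Breiman, On some limit theorems similar to the arc-sin law, {\it Theory Probab. Appl.}, 10 (1965), 323--331.
\bibitem{CC} Y.~Chabrillac and J.-P.~Crouzeix, Continuity and differentiability properties of monotone real functions of several real variables, {\it Math. Programming Stud.}, 30 (1987), 1--16.
\bibitem{CLZ} S.~Chen, X.~Li, and X.~Y.~Zhou, Stochastic linear quadratic regulators with indefinite control weight costs, {\it SIAM J. Control Optim.}, 36 (1998), 1685--1702.
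\bibitem{C} M.~Chertkov, Universality and control of fat tails, arXiv:2303.09635.
\bibitem{D} D.~Dufresne, The distribution of a perpetuity, with applications to risk theory and pension funding, {\it Scand. Actuar. J.}, (1990), 39--79.
\bibitem{G} C.~M.~Goldie, Implicit renewal theory and tails of solutions of random equations, {\it Ann. Appl. Probab.}, 1 (1991), 126--166.
\bibitem{K} H.~Kesten, Random difference equations and renewal theory for products of random matrices, {\it Acta Math.}, 131 (1973), 207--248.
\bibitem{LSY} X.~Li, J.~Sun, and J.~Yong, Mean-field stochastic linear quadratic optimal control problems: closed-loop solvability, {\it Probab. Uncertain. Quant. Risk}, 1 (2016), Paper 2.
\bibitem{SB} R.~S.~Smith and B.~Bamieh, Stochasticity in feedback loops; great expectations and guaranteed ruin, arXiv:1912.08267.
\bibitem{S} J.~Sun, Mean-field stochastic linear quadratic optimal control problems: open-loop solvabilities, {\it ESAIM Control Optim. Calc. Var.}, 23 (2017), 1099--1127.
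\bibitem{SLY} J.~Sun, X.~Li, and J.~Yong, Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems, {\it SIAM J. Control Optim.}, 54 (2016), 2274--2308.
\bibitem{SW} J.~Sun and H.~Wang, Mean-field stochastic linear-quadratic optimal control problems: weak closed-loop solvability, arXiv:1907.01740.
\bibitem{SYZ} J.~Sun, L.~Yuan, and X.~Zuo, Stabilizability for mean-field stochastic linear systems, arXiv:2612.42265.
\bibitem{WSY} H.~Wang, J.~Sun, and J.~Yong, Weak closed-loop solvability of stochastic linear-quadratic optimal control problems, {\it Discrete Contin. Dyn. Syst.}, 39 (2019), 2785--2805.
\bibitem{W} R.~Wongkew, Volumes of tubular neighbourhoods of real algebraic varieties, {\it Pacific J. Math.}, 159 (1993), 177--184.
\bibitem{Y} J.~Yong, Linear-quadratic optimal control problems for mean-field stochastic differential equations, {\it SIAM J. Control Optim.}, 51 (2013), 2809--2838.
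\bibitem{ZYM} F.~Zhang, Z.~Yang, and Q.~Meng, Degenerate stochastic linear-quadratic control and backward stochastic Riccati equations with compensating measures, arXiv:2612.01354.
\end{thebibliography}

\end{document}
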